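# Recovering the Degree Sequence of a Random Graph Requires $n^{\Omega(\log n)}$ Degree-Sequence Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-sequence trace of a graph is obtained by deleting each vertex independently with probability $p$ and reporting the degree sequence of what remains. Gandikota, Grootveld and Yang showed that $\exp\{\tilde O(n^{1/3})\}$ such traces determine the degree sequence of any $n$-vertex graph, and asked for a lower bound beyond $\Omega(n^2)$. We prove that for every fixed $p\in(0,1)$, $n^{\Omega(\log n)}$ degree-sequence traces are needed even when the graph is uniformly random. With fewer, no estimator of the degree counts has asymptotically smaller squared error than one that ignores the traces. By comparison, $O(\log n)$ traces are known to recover the whole random graph when the surviving subgraphs are observed. Our bound comes from a compression theorem: for fixed $p$, the joint law of $m\ge2$ degree-sequence traces of an Erdős–Rényi graph is determined, up to any fixed expected total variation error, by $\exp\{O(\sqrt{\log m})\}$ bits about the graph, regardless of $n$.

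## 1 Introduction

Reconstruction problems tend to become easy when the unknown object is random. It is not known whether every graph is determined by its vertex-deleted subgraphs, but Bollobás [Bol90] proved that three of them suffice for almost every graph.

Strings under random deletions behave similarly. In the worst case, Burudgunte, Valiant and Wang [BVW26] proved that quasipolynomially many traces suffice, and a recent preprint [Ope26] gives a lower bound of $n^{\Omega(\log\log n)}$. For a random string, Holden, Pemantle and Peres [HPP18] showed that $n^{o(1)}$ traces are enough.

McGregor and Sengupta [MS22] studied graphs under random vertex deletions. At a fixed deletion probability, they showed that arbitrary graphs require exponentially many subgraph traces, while a uniformly random graph requires only $O(\log n)$.

One may ask for the degree sequence in place of the whole graph. Frank [Fra80] and Zhang, Kolaczyk and Spencer [ZKS15] considered estimating it from a sampled subgraph. Groenland, Johnston, Scott and Tan [GJST21] recovered it from the collection of all induced subgraphs on $\lceil\sqrt{2n\log(2n)}\rceil$ vertices. Gandikota, Grootveld and Yang [GGY26] studied exact recovery from *degree-sequence traces*, in which only the degree sequence of each random subgraph is reported. They proved an upper bound of $\exp\{\tilde O(n^{1/3})\}$ and a worst-case lower bound of $\Omega(n^2)$, and left stronger lower bounds open.

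A worst-case bound of $n^{\Omega(\log\log n)}$, valid for full subgraph traces too, can be deduced from [Ope26]. Encode a string $x$ as the threshold graph in which $i<j$ are adjacent when $x_j=1$. Traces of the string determine traces of the graph, and the degree sequence determines all bits but the first. These instances are highly structured and say nothing about typical graphs.

In this work we show that, with degree-sequence traces, typical graphs obey a larger lower bound than this.

### 1.1 Our Results

Write $q=1-p$, and let $d_G$ be the vector whose $i$th entry counts the vertices of degree $i$ in $G$.

**Lower Bound for Random Graphs.** Fix $p\in(0,1)$ and let $G\sim\mathbb G(n,1/2)$. Theorem 5.1 gives an absolute constant $c>0$ such that every estimator $\hat d$ using at most $(1/q)^{c\log^2 n}$ degree-sequence traces satisfies
$$\|\hat d-d_G\|_2^2\ge(1-o(1))\,n$$
with high probability. The constant guess $\mathbb E[d_G]$ has squared error $(1+o(1))n$, so the leading constant is sharp. In particular, exact recovery fails on almost every graph. Together with [MS22], this separates the two observation models on the same input: $O(\log n)$ subgraph traces suffice, while $n^{\Omega(\log n)}$ degree-sequence traces are necessary.

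The theorem also covers sparse graphs and non-constant $q$. For $\mathbb G(n,\rho)$ with $\rho\le1/2$ and $D=\rho n\to\infty$, the bound is $(1/q)^{c\log^2D}$, provided that $D^{-1/2}\le q\le 1-C/\log D$ for an absolute constant $C$.

**Compression of the Trace Distribution.** For fixed $q$, large $n$, and $k$ between a constant and $\log^2n$, Theorem 4.1 gives a linear space of dimension $e^{O(\sqrt k)}$ whose expected distance from the trace distribution of a random graph is at most $q^{k/5}$. As a result, $m$ traces can be simulated from $\exp\{O(\sqrt{\log m})\}$ bits about the graph (Corollary 4.3). Improving on the constant guess takes $n^{\Omega(1)}$ bits, which forces $\log m=\Omega(\log^2n)$.

To prove this, we expand the trace distribution into levels, where level $v$ is a sum over the $v$-vertex subgraphs of $G$. Deletion damps level $v$ by $q^{v/2}$. This alone is too weak, because the number of possible traces is enormous. However, a subgraph affects the trace only through its own degree sequence, and the randomness of the other edges smooths out this effect. We show that a low level $v$ is described to high accuracy by $e^{O(\sqrt v)}$ functions, indexed by integer partitions. This limits both its dimension and its norm.

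The expansion is the orthogonal decomposition of Janson and Nowicki [JN91, Jan94]. The smoothing step uses a standard device from local limit theory, as in Röllin and Ross [RR15]. The idea of covering a class of distributions by truncating a moment expansion appears in Daskalakis and Papadimitriou [DP15], and Han and Niles-Weed [HN24] study a related loss of information when independent observations are unordered. A pigeonhole argument in [GGY26] produces graphs with matching degree moments, but those moments describe only the mean of a trace. Here we control its entire law.

Section 2 sets up the channel and the expansion. Section 3 analyzes a single level, and Section 4 combines the levels. Section 5 proves the lower bound, and Section 6 lists open problems.

## 2 Preliminaries

Graphs are simple, and logarithms are natural. The random graph $\mathbb G(n,\rho)$ has vertex set $[n]$ and contains each edge independently with probability $\rho$. Throughout, $0<\rho\le 1/2$. For a signed measure $\nu$ we write $\|\nu\|_1=\sum_t|\nu(t)|$, so that $d_{\rm TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.

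We use the following case of Finner's inequality [Fin92].

**Lemma 2.1.** *Let $X_1,\dots,X_s\ge0$ be functions of $\mathbb G(s,\rho)$, where $X_u$ depends only on the pairs containing $u$. Then $\mathbb E\prod_uX_u\le\prod_u(\mathbb EX_u^2)^{1/2}$.*

We also need two classical counting bounds.

**Lemma 2.2.** *For $L,M>0$, there are at most $\exp\{\pi\sqrt{2L/3}\}$ integer partitions of size at most $L$, and at most $\exp\{6M^{1/3}\}$ multisets of nonzero integers whose squares sum to at most $M$.*

*Proof.* For any $\tau>0$, the first count is at most
$$e^{\tau L}\prod_{y\ge1}(1-e^{-\tau y})^{-1}\le\exp\{\tau L+\pi^2/(6\tau)\}.$$
Take $\tau=\pi/\sqrt{6L}$. Similarly, the logarithm of the second count is at most
$$\tau M+2\sum_{j\ge1}\frac1j\sum_{y\ge1}e^{-\tau jy^2}\le \tau M+\sum_{j\ge1}\frac1j\sqrt{\frac{\pi}{\tau j}}\le\tau M+5\tau^{-1/2}.$$
Take $\tau=M^{-2/3}$. ∎

### 2.1 The Channel

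Following [GGY26], we call the count vector $d_H$ the *degree sequence* of $H$, and pad it with zeros when convenient. Let $\mathcal D_v$ be the set of degree sequences of $v$-vertex graphs. Each is a multiset of $v$ numbers from $\{0,\dots,v-1\}$, so $|\mathcal D_v|\le4^v$.

Given a graph $G$ on $[n]$, let $S$ contain each vertex independently with probability $q$. A *degree-sequence trace* is the vector $d_{G[S]}$, and $\mu_G$ denotes its law. An estimator receives $m$ independent samples from $\mu_G$ and outputs a vector in $\mathbb R^n$. It may be randomized, it knows $n,\rho,q$, and its running time is unrestricted. The graph is drawn once and is the same in all $m$ traces.

Define
$$b_s:=\binom ns q^sp^{n-s},\qquad w_{s,v}:=\binom sv\Big/\binom nv .$$
Given $|S|=s$, a fixed $v$-set lies in $S$ with probability $w_{s,v}$. Hence $\sum_sb_sw_{s,v}=q^v$, and Cauchy–Schwarz gives
$$\sum_sb_s\sqrt{w_{s,v}}\le q^{v/2}.\tag{1}$$

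### 2.2 Levels of the Trace Distribution

For a set $J$ of vertex pairs, let
$$\chi_J(G):=\prod_{\{a,b\}\in J}\frac{\mathbb 1\{ab\in E(G)\}-\rho}{\sqrt{\rho(1-\rho)}}.$$
These functions form an orthonormal basis under the Erdős–Rényi measure. The *support* of $J$ is the union of its pairs.

For functions of a graph on $[v]$, let $\Pi_v$ be the orthogonal projection onto the span of the $\chi_J$ with support exactly $[v]$. If $f$ is invariant under relabeling, then so is $\Pi_vf$. In that case $(\Pi_vf)(G[U])$ is well defined for each $v$-set $U$, and these functions are orthogonal for distinct $U$.

Let $0\le v\le s\le n$ and $\Gamma\sim\mathbb G(s,\rho)$. Condition on the subgraph induced on $[v]$ being $H$. The degree list of $\Gamma$ is then the degree list of $H$ plus a random vector whose law does not depend on $H$ and is invariant under permutations of $[v]$. Therefore the conditional law of $d_\Gamma$ depends only on $d_H$. We denote this law by $\kappa_{s,v}(d_H)$.

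Let $f$ be any map from $\mathcal D_v$ to signed measures on $\mathcal D_s$, and write $f_t$ for the function $H\mapsto f(d_H)(t)$. Define a signed measure $A_{s,v}f$, depending on $G$, by
$$(A_{s,v}f)(t):=w_{s,v}\sum_{U\subseteq[n],\,|U|=v}(\Pi_vf_t)(G[U]).$$

**Proposition 2.3.** *For every graph $G$ on $[n]$, the law of $d_{G[S]}$ given $|S|=s$ is $\sum_{v=0}^sA_{s,v}\kappa_{s,v}$.*

*Proof.* Expand $\mathbb 1\{d_\Gamma=t\}$ in the basis $\chi_J$ and group the terms by support. Taking the conditional expectation given $\Gamma[U]$ leaves the terms with support $U$ unchanged. Thus, for every $s$-set $S$,
$$\mathbb 1\{d_{G[S]}=t\}=\sum_{U\subseteq S}\big(\Pi_{|U|}(\kappa_{s,|U|})_t\big)(G[U]).$$
Now average over $S$. ∎

We call the term with index $v$ *level $v$*.

## 3 Trace Distributions: A Single Level

In this section $G\sim\mathbb G(n,\rho)$ and $H\sim\mathbb G(v,\rho)$. Inner products and $L^2$ norms refer to the law of $H$.

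We say that functions $g_1,\dots,g_R:\mathcal D_v\to\mathbb R$ *approximate $\kappa_{s,v}$ with error $\varepsilon$* if there are signed measures $\nu_1,\dots,\nu_R$ on $\mathcal D_s$ such that the remainder
$$\omega(x):=\kappa_{s,v}(x)-\sum_{i=1}^Rg_i(x)\nu_i$$
satisfies $\mathbb E\|\omega(d_H)\|_1^2\le\varepsilon^2$. We call the $g_i$ *features*. For example, the indicators of the elements of any set $\mathcal T\subseteq\mathcal D_v$ approximate $\kappa_{s,v}$ with error
$$\mathbb P[d_H\notin\mathcal T]^{1/2}.\tag{2}$$

### 3.1 From few features to small norm

The point of the next bound is that the number of possible traces does not appear in it.

**Proposition 3.1.** *Suppose that $R$ features approximate $\kappa_{s,v}$ with error $\varepsilon$ and remainder $\omega$. Then*
$$\mathbb E\|A_{s,v}\omega\|_1\le\sqrt{w_{s,v}}\,(4n)^{v/2}\varepsilon,\tag{3}$$
$$\mathbb E\|A_{s,v}\kappa_{s,v}\|_1\le\sqrt{w_{s,v}}\,\Big(\sqrt R+(4n)^{v/2}\varepsilon\Big).\tag{4}$$

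*Proof.* For any $f$, Cauchy–Schwarz and orthogonality over $U$ give
$$\mathbb E\|A_{s,v}f\|_1\le w_{s,v}\binom nv^{1/2}\sum_t\|\Pi_vf_t\|_{L^2}=\sqrt{w_{s,v}}\binom sv^{1/2}\sum_t\|\Pi_vf_t\|_{L^2}.\tag{5}$$
Since $|\mathcal D_v|\le4^v$,
$$\sum_t\|\omega_t\|_{L^2}\le\sum_{x\in\mathcal D_v}\mathbb P[d_H=x]^{1/2}\|\omega(x)\|_1\le2^v\varepsilon.\tag{6}$$
Together with $\binom sv\le n^v$, these prove (3).

For (4), write $\kappa=\kappa_{s,v}$. Let $\psi_1,\dots,\psi_{R'}$, with $R'\le R$, be an orthonormal basis of the span of the functions $\Pi_v[g_i(d_H)]$. The distance from $\Pi_v\kappa_t$ to this span is at most $\|\omega_t\|_{L^2}$. Since $\Pi_v\psi_i=\psi_i$,
$$\|\Pi_v\kappa_t\|_{L^2}\le\Big(\sum_i\langle\kappa_t,\psi_i\rangle^2\Big)^{1/2}+\|\omega_t\|_{L^2}.\tag{7}$$

For $\Gamma\sim\mathbb G(s,\rho)$, define a random vector $\Psi\in\mathbb R^{R'}$ by
$$\Psi_i:=\binom sv^{-1/2}\sum_{U\subseteq[s],\,|U|=v}\psi_i(\Gamma[U]).$$
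Orthogonality gives $\mathbb E\Psi_i^2=1$. By the definition of $\kappa$, every $v$-set $U$ satisfies $\langle\kappa_t,\psi_i\rangle=\mathbb E[\mathbb 1\{d_\Gamma=t\}\psi_i(\Gamma[U])]$. Consequently,
$$\binom sv^{1/2}\sum_t\Big(\sum_i\langle\kappa_t,\psi_i\rangle^2\Big)^{1/2}=\sum_t\big\|\mathbb E[\mathbb 1\{d_\Gamma=t\}\Psi]\big\|_2\le\mathbb E\|\Psi\|_2\le\sqrt R .$$
Combining this with (5), (6) and (7) proves (4). ∎

### 3.2 How Many Features Are Enough?

#### 3.2.1 High Levels

When $v$ is much larger than $\log n$, it is enough to list the degree sequences that are not extremely unlikely.

**Lemma 3.2.** *For $2\le v\le s\le n$, there are at most $\exp\{11v^{2/3}\log^{1/3}(8n)\}$ features that approximate $\kappa_{s,v}$ with error $(4n)^{-v/2}$.*

*Proof.* Let $Y_u=\deg_H(u)-\rho(v-1)$. Hoeffding's lemma gives $\mathbb Ee^{\theta Y_u}\le e^{\theta^2v/8}$. Substitute $\theta=Z\sqrt{2/v}$, with $Z$ an independent standard normal variable, and average over $Z$. This yields
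$$\mathbb Ee^{Y_u^2/v}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
Lemma 2.1 now gives $\mathbb E\exp\{\sum_uY_u^2/(2v)\}\le2^{v/4}$. By Markov's inequality,
$$\mathbb P\Big[\sum_uY_u^2>2v^2\log(8n)\Big]\le2^{v/4}(8n)^{-v}\le(4n)^{-v}.$$

Outside this event, the integers $y_u=\deg_H(u)-\lfloor\rho(v-1)\rfloor$ satisfy
$$\sum_uy_u^2\le4v^2\log(8n)+2v\le5v^2\log(8n).$$
The multiset of nonzero $y_u$ determines $d_H$. The result follows from Lemma 2.2 and (2), since $6\cdot5^{1/3}<11$. ∎

#### 3.2.2 Low Levels

At low levels we need fewer features. We also need the same features for all typical trace sizes $s$, since otherwise the number of sizes would enter the dimension.

**Lemma 3.3.** *Let $n$ exceed a sufficiently large absolute constant, and let $v,k$ be integers with $0\le v\le k$ and $1\le k\le\log^5n$. There is a single list of at most $e^{22\sqrt k}$ features that approximates $\kappa_{s,v}$ with error $n^{-3k}$ for every $s\in[\sqrt n/2,n]$.*

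*Proof.* Put $L=60k$. By Lemma 2.2, there are at most $e^{20\sqrt k}$ partitions of size at most $L$.

*Case 1: $\rho\le n^{-1/4}$.* Let $\mathcal T$ consist of the degree sequences whose degrees sum to at most $L$. Each is determined by the partition formed by its nonzero degrees, so $|\mathcal T|\le e^{20\sqrt k}$. A union bound over sets of $30k$ edges gives
$$\mathbb P[d_H\notin\mathcal T]\le(v^2\rho)^{30k}\le n^{-6k},$$
and (2) finishes this case.

*Case 2: $\rho>n^{-1/4}$.* Let $Q$ be the law on $\mathbb Z^s$ of the degree list of $\mathbb G(s,\rho)$ after all edges inside $[v]$ are removed. Let $\mathbf e_1,\dots,\mathbf e_s$ be the standard basis. On signed measures on $\mathbb Z^s$, let $T$ be translation by $\mathbf e_{v+1}$. For $a\in[v]$, define $\Delta_a$ so that $I+\Delta_a$ is translation by $\mathbf e_a-\mathbf e_{v+1}$.

Suppose that $H$ has $j$ edges and degrees $h_1,\dots,h_v$. Placing $H$ on $[v]$ translates $Q$ by $\sum_ah_a\mathbf e_a$, which gives the law
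$$T^{2j}\prod_{a=1}^v(I+\Delta_a)^{h_a}Q=\sum_{\alpha\in\mathbb Z_{\ge0}^v}\binom h\alpha T^{2j}\Delta^\alpha Q.\tag{8}$$
Here $\binom h\alpha=\prod_a\binom{h_a}{\alpha_a}$ and $\Delta^\alpha=\prod_a\Delta_a^{\alpha_a}$.

Let $\mathsf S$ be the linear map that moves the mass at each graphical degree list to its count vector and discards the mass at all other points. It does not increase $\|\cdot\|_1$, and it is unaffected by permutations of the coordinates. A permutation of $[v]$ fixes $Q$, commutes with $T$, and permutes the operators $\Delta_a$. Hence $\mathsf ST^{2j}\Delta^\alpha Q$ depends on $\alpha$ only through the partition $\lambda(\alpha)$ formed by its nonzero entries. Call this measure $\nu_{j,\lambda}$.

Applying $\mathsf S$ to (8), we obtain
$$\kappa_{s,v}(d_H)=\sum_{j,\lambda}g_{j,\lambda}(d_H)\,\nu_{j,\lambda},\qquad g_{j,\lambda}(d_H):=\mathbb 1\{|E(H)|=j\}\sum_{\alpha:\,\lambda(\alpha)=\lambda}\binom h\alpha .\tag{9}$$
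Each $g_{j,\lambda}$ is symmetric in $h$ and does not depend on $s$. Our features are those with $0\le j\le\binom v2$ and $|\lambda|\le L$. There are at most $k^2e^{20\sqrt k}\le e^{22\sqrt k}$ of them.

To bound the omitted terms, we claim that
$$\|\Delta^\alpha Q\|_1\le(4vn^{-1/8})^{r}\qquad\text{whenever }1\le r:=|\alpha|\le v^2.\tag{10}$$
Write $\Delta^\alpha=\Delta_{a_1}\cdots\Delta_{a_r}$. Choose disjoint sets $W_1,\dots,W_r\subseteq[s]\setminus[v+1]$, each of size $\ell=\lfloor(s-v-1)/r\rfloor$. Let $Q_i$ be the law of the degree list contributed by the edges between $W_i$ and $\{a_i,v+1\}$. These sets of pairs are disjoint, so $Q=Q_0*Q_1*\cdots*Q_r$ for some probability measure $Q_0$. It follows that
$$\|\Delta^\alpha Q\|_1\le\prod_{i=1}^r\|\Delta_{a_i}Q_i\|_1 .$$

To bound one factor, reveal how many neighbors each vertex of $W_i$ has in $\{a_i,v+1\}$. The number of vertices with exactly one is $N\sim\mathrm{Bin}(\ell,2\rho(1-\rho))$. Conditionally, the contributed degree list is a fixed vector plus
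$$\mathrm{Bin}(N,1/2)\cdot(\mathbf e_{a_i}-\mathbf e_{v+1}).$$
This binomial law is unimodal with largest mass at most $(N+1)^{-1/2}$. Its $\ell_1$ distance from its unit translate is therefore at most $2(N+1)^{-1/2}$. Moreover,
$$\mathbb E\frac1{N+1}\le\frac1{2\rho(1-\rho)(\ell+1)}\le\frac r{\rho(s-v-1)}\le4v^2n^{-1/4}.$$
Averaging over the revealed information and applying Jensen's inequality gives $\|\Delta_{a_i}Q_i\|_1\le4vn^{-1/8}$. This proves (10).

By Vandermonde's identity, $\sum_{|\alpha|=r}\binom h\alpha=\binom{2j}r$. This is at most $v^{2r}$, and it vanishes for $r>v^2$. For every $H$, the omitted terms of (9) therefore have total norm at most
$$\sum_{r>L}(4v^3n^{-1/8})^r\le\sum_{r>L}n^{-r/10}\le n^{-3k}.\qquad∎$$

## 4 Trace Distributions: Compression

We now keep the features of the first $k$ levels and discard everything else.

**Theorem 4.1 (Low-Dimensional Approximation).** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $0<\rho\le1/2$ and $n^{-1/2}\le q<1$. Put $\beta=\log(1/q)$, and let $k$ be an integer with*
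$$(48/\beta)^2\le k\le\log^2n.$$
*Then there is a linear space $\mathcal W$ of signed measures, with $\dim\mathcal W\le e^{23\sqrt k}$, such that for $G\sim\mathbb G(n,\rho)$,*
$$\mathbb E\min_{\nu\in\mathcal W}\|\mu_G-\nu\|_1\le q^{k/5}.$$

*Proof.* Let $\mathcal I=\{s:\sqrt n/2\le s\le n\}$. Since $qn\ge\sqrt n$, the Chernoff bound gives $\sum_{s\notin\mathcal I}b_s\le e^{-\sqrt n/8}$. By Proposition 2.3, $\mu_G$ is within this distance of
$$\sum_{s\in\mathcal I}b_s\sum_{v=0}^sA_{s,v}\kappa_{s,v}.$$

*Levels $v\le k$.* By Lemma 3.3, we can write $\kappa_{s,v}=\sum_ig_{v,i}\nu_{s,v,i}+\omega_{s,v}$ with error $n^{-3k}$, where the features do not depend on $s$. Without the remainders, these levels contribute
$$\sum_{v\le k}\sum_i\Big(\sum_{|U|=v}(\Pi_vg_{v,i})(G[U])\Big)\Big(\sum_{s\in\mathcal I}b_sw_{s,v}\nu_{s,v,i}\Big).$$
Here $g_{v,i}$ is viewed as a function of a $v$-vertex graph. The first factor is a scalar, and the second is a measure that does not depend on $G$. Let $\mathcal W$ be the span of these measures. Its dimension is at most $(k+1)e^{22\sqrt k}\le e^{23\sqrt k}$. By (3), the remainders contribute an expected norm of at most
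$$(k+1)(4n)^{k/2}n^{-3k}\le n^{-k}.$$

*Levels $v>k$.* We show that the factor $\sqrt R+(4n)^{v/2}\varepsilon$ in (4) can be made at most $q^{-v/4}$.

If $v\le\log^5n$, apply Lemma 3.3 with $v$ in place of $k$. The factor is at most $e^{11\sqrt v}+1\le e^{12\sqrt v}$, and this is at most $q^{-v/4}$ because $\beta\sqrt v\ge48$.

If $v>\log^5n$, apply Lemma 3.2. For large $n$ the factor is at most $e^{v/\log n}$, which is enough because $\beta\ge48/\sqrt k\ge48/\log n$.

By (1) and (4), the levels above $k$ contribute an expected norm of at most
$$\sum_{v>k}q^{v/4}\le\frac4\beta\,q^{k/4}\le\frac{e^{\sqrt k}}{12}\,q^{k/4}\le\frac1{12}\,q^{k/4-k/48}\le\frac1{12}\,q^{k/5}.$$

Finally, $q^{k/5}\ge n^{-k/10}\ge\exp\{-\tfrac1{10}\log^3n\}$. Hence both $n^{-k}$ and $e^{-\sqrt n/8}$ are at most $q^{k/5}/3$ once $n_0$ is large. Adding the three errors completes the proof. ∎

A low-dimensional space has a small net, so a short list of graphs can imitate nearly all others.

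**Corollary 4.2.** *Under the assumptions of Theorem 4.1, put $\eta=q^{k/10}$. There is a family $\mathcal F$ of graphs on $[n]$ with*
$$\log|\mathcal F|\le e^{23\sqrt k}\log(5/\eta)$$
*such that, with probability at least $1-\eta$, some $F\in\mathcal F$ satisfies $d_{\rm TV}(\mu_G,\mu_F)\le2\eta$.*

*Proof.* By Markov's inequality, with probability at least $1-\eta$ the measure $\mu_G$ is within $\ell_1$ distance $\eta$ of a point of $\mathcal W$. That point has norm at most $2$. The usual volume bound gives an $\eta$-net of the radius-$2$ ball of $\mathcal W$ with at most $(5/\eta)^{\dim\mathcal W}$ points.

For each net point within distance $2\eta$ of some $\mu_F$, put one such graph $F$ in $\mathcal F$. On the event above, some $F\in\mathcal F$ then has $\|\mu_G-\mu_F\|_1\le4\eta$. ∎

For fixed $q$, this gives a bound in which $n$ does not appear.

**Corollary 4.3 (Compression).** *Fix $q\in(0,1)$. For all $n,m\ge1$, $0<\rho\le1/2$ and $0<\delta\le1/2$, there is a map $G\mapsto F(G)$ on graphs with vertex set $[n]$ whose values can be indexed by $\exp\{O_q(\sqrt{\log(m/\delta)})\}$ bits, and for which*
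$$\mathbb E_{G\sim\mathbb G(n,\rho)}\;d_{\rm TV}\big(\mu_G^{\otimes m},\mu_{F(G)}^{\otimes m}\big)\le\delta.$$

*Proof.* Take
$$k=\big\lceil\max\{(48/\beta)^2,\;10\beta^{-1}\log(3m/\delta)\}\big\rceil=O_q(\log(m/\delta)).$$
If $n<\max\{n_0,q^{-2}\}$ or $k>\log^2n$, then $n^2\le e^{O_q(\sqrt k)}$, and we may take $F(G)=G$.

Otherwise Corollary 4.2 applies. Let $F(G)$ be a member of $\mathcal F$ whose trace distribution is closest to $\mu_G$. Then $\log|\mathcal F|\le e^{O_q(\sqrt k)}$, and the expected distance is at most $\eta+2m\eta\le\delta$. ∎

## 5 Degree Sequence Reconstruction: The Lower Bound

Let $G\sim\mathbb G(n,\rho)$, $D=\rho n$ and $\bar d=\mathbb E[d_G]$. Let $\sigma\in\mathbb R^n$ be the probability vector of $\mathrm{Bin}(n-1,\rho)$, with coordinates indexed by $0,\dots,n-1$. Then
$$d_G-\bar d=\sum_{u=1}^n\xi_u,\qquad \xi_u:=\mathbf e_{\deg_G(u)}-\sigma .$$
We use the standard bound $\max_i\sigma_i\le C_0D^{-1/2}$, where $C_0\ge1$ is an absolute constant.

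We first record the error of the constant guess. The proof is a second moment calculation, given in Appendix A.

**Lemma 5.1.** *If $D\to\infty$, then $\|d_G-\bar d\|_2^2/n\to1$ in probability.*

Next, any fixed guess is very unlikely to do noticeably better. The proof uses Finner's inequality to obtain a tail bound of the read-$k$ type studied in [GLSS15].

**Lemma 5.2.** *For $y\in\mathbb R^n$, let $\mathcal E(y)$ be the event*
$$\|d_G-y\|_2^2\le\|d_G-\bar d\|_2^2-nD^{-1/4}.$$
*Then $\mathbb P[\mathcal E(y)]\le\exp\{-D^{1/4}/(8C_0)\}$ for every fixed $y$.*

*Proof.* Write $y=\bar d+\tau a$ with $\tau\ge0$ and $\|a\|_2=1$. Put $X_u=\langle a,\xi_u\rangle$ and $X=\sum_uX_u$. Then
$$\|d_G-\bar d\|_2^2-\|d_G-y\|_2^2=2\tau X-\tau^2\le\max\{X,0\}^2 ,$$
so $\mathcal E(y)$ implies $X\ge n^{1/2}D^{-1/8}$.

We have $\mathbb EX_u=0$, $|X_u|\le2$ and $\mathbb EX_u^2\le\sum_i\sigma_ia_i^2\le C_0D^{-1/2}$. For $0\le\theta\le1/4$, Lemma 2.1 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give
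$$\mathbb Ee^{\theta X}\le\prod_u\big(\mathbb Ee^{2\theta X_u}\big)^{1/2}\le\exp\{2C_0\theta^2nD^{-1/2}\}.$$
Apply Markov's inequality with $\theta=D^{3/8}n^{-1/2}/(4C_0)$, which is at most $1/4$. ∎

We can now prove the main result.

**Theorem 5.1 (Lower Bound for Random Graphs).** *There are absolute constants $c,C>0$ with the following property. Let $\rho=\rho(n)\in(0,1/2]$ satisfy $D=\rho n\to\infty$, let $q=q(n)$ satisfy*
$$D^{-1/2}\le q\le1-\frac C{\log D},$$
*and let $G\sim\mathbb G(n,\rho)$.*

*(a) Every estimator $\hat d$ that uses $m\le(1/q)^{c\log^2D}$ degree-sequence traces satisfies*
$$\|\hat d-d_G\|_2^2\ge(1-o(1))\,n$$
*with probability $1-o(1)$ over $G$, the traces and the estimator's randomness.*

*(b) With probability $1-o(1)$, there is a graph $F$ on $[n]$ such that*
$$\|d_F-d_G\|_2^2\ge(1-o(1))\,n\qquad\text{and}\qquad d_{\rm TV}(\mu_F,\mu_G)\le q^{c\log^2D}.$$

*Proof.* We make no attempt to optimize constants. Take $c=10^{-6}$, $C=10^4$ and
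$$k=\big\lfloor(\log D/200)^2\big\rfloor,\qquad\eta=q^{k/10}.$$
For large $D$ we have $\beta\ge1-q\ge C/\log D\ge48/\sqrt k$. Also $k\le\log^2n$ and $q\ge n^{-1/2}$, so Corollary 4.2 applies. Since $\beta\le\frac12\log D$, the resulting family satisfies
$$\log|\mathcal F|\le D^{23/200}\cdot O(\log^3D)\le D^{1/8}.$$
Moreover, $c\log^2D\le k/20$ for large $D$, and $\beta k\ge48\sqrt k\to\infty$. Hence $\eta\to0$ and $m\eta\le q^{k/20}\to0$.

For (a), let $\hat d_F$ be the output of the estimator on $m$ traces of $F\in\mathcal F$, generated independently of $G$. Fix a value of $G$ for which some $F\in\mathcal F$ has $d_{\rm TV}(\mu_G,\mu_F)\le2\eta$. The laws of $\hat d$ and $\hat d_F$ are then within total variation distance $2m\eta$. Averaging over $G$ gives
$$\mathbb P[\mathcal E(\hat d)]\le\eta+2m\eta+\sum_{F\in\mathcal F}\mathbb P[\mathcal E(\hat d_F)].$$
Each $\hat d_F$ is independent of $G$, so Lemma 5.2 bounds the last sum by
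$$\exp\{D^{1/8}-D^{1/4}/(8C_0)\}=o(1).$$
Thus $\mathcal E(\hat d)$ fails with probability $1-o(1)$, and Lemma 5.1 yields (a).

For (b), the same union bound shows that with probability $1-o(1)$ none of the events $\mathcal E(d_F)$, $F\in\mathcal F$, occurs. By Lemma 5.1, the graph $F$ supplied by Corollary 4.2 then has the required degree sequence. Its trace distribution is close enough because $2\eta\le q^{k/20}\le q^{c\log^2D}$ for large $D$. ∎

For $\rho=1/2$ and fixed $q$, part (a) gives the lower bound $n^{\Omega(\log n)}$ stated in the title.

## 6 Conclusion

We showed that, at any fixed deletion probability, an estimator using $n^{o(\log n)}$ degree-sequence traces fails to recover the degree sequence of almost every graph. Each trace is a long vector, but its distribution is governed by few parameters of the graph, and their number grows slowly with the required accuracy. The upper bounds of [GGY26] therefore cannot be made polynomial in this observation model, even on average. The restriction to degree-sequence traces is essential, since full subgraph traces make the uniformly random case easy [MS22].

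**Open Problems:** We do not prove a matching upper bound, and it would be interesting to know whether $n^{O(\log n)}$ degree-sequence traces suffice for $\mathbb G(n,1/2)$. For dense graphs our argument requires $p=\Omega(1/\log n)$, which leaves open how small $p$ must be before polynomially many traces suffice. Finally, the proof relies on the degree sequence having high entropy, so it gives no lower bound for a single statistic such as the maximum degree.

## A Proof of Lemma 5.1

For large $n$ and $n-4\le N\le n-1$, the characteristic function of $\mathrm{Bin}(N,\rho)$ has modulus at most $e^{-D\theta^2/20}$ on $[-\pi,\pi]$. Let $B_N$ be its probability mass function. Fourier inversion and Parseval's identity give
$$\|B_N\|_\infty=O(D^{-1/2}),\qquad\|B_N-B_N(\cdot-1)\|_2=O(D^{-3/4}).\tag{11}$$
In particular,
$$\langle\xi_u,\xi_{u'}\rangle=\mathbb 1\{\deg_G(u)=\deg_G(u')\}+O(D^{-1/2}).\tag{12}$$
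It follows that
$$\|d_G-\bar d\|_2^2=n+O(nD^{-1/2})+V,\qquad V:=\sum_{u\ne u'}\langle\xi_u,\xi_{u'}\rangle.$$
It suffices to show that $\mathbb EV^2=o(n^2)$.

Each term in the expansion of $V^2$ involves $j\in\{2,3,4\}$ distinct vertices, which we relabel as $1,\dots,j$. Condition on the graph they induce, and let $c_u$ be the degree of $u$ in that graph. Their degrees in $G$ are now independent, with laws $c_u+\mathrm{Bin}(n-j,\rho)$.

The vector $\sigma$ is a mixture of translates of $B_{n-j}$ by nonnegative integers of mean at most $3\rho$. By (11), the conditional mean $\zeta_u$ of $\xi_u$ therefore satisfies
$$\|\zeta_u\|_2=O\big((c_u+\rho)D^{-3/4}\big).\tag{13}$$

*Two vertices.* By (11) and (12), $\mathbb E\langle\xi_1,\xi_2\rangle^2=O(D^{-1/2})$.

*Three vertices.* For a fixed vector $y$, the conditional second moment of $\langle\xi_1,y\rangle$ is $O(D^{-1/2})\|y\|_2^2$ by (11). Average first over $\xi_2$ and $\xi_3$, and then apply Cauchy–Schwarz and (13). This gives
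$$\big|\mathbb E[\langle\xi_1,\xi_2\rangle\langle\xi_1,\xi_3\rangle]\big|\le O(D^{-2})\,\mathbb E[(c_2+\rho)(c_3+\rho)]=O(\rho D^{-2}).$$

*Four vertices.* Conditional independence and (13) give
$$\big|\mathbb E[\langle\xi_1,\xi_2\rangle\langle\xi_3,\xi_4\rangle]\big|\le O(D^{-3})\,\mathbb E\prod_{u=1}^4(c_u+\rho)=O(\rho^2D^{-3}).$$
For the last step, expand the product in edge indicators. One edge can account for at most two of the four factors, so every monomial has expectation at most $\rho^2$.

There are $O(n^j)$ terms involving $j$ vertices. Since $D=\rho n$,
$$\mathbb EV^2=O\big(n^2D^{-1/2}+n^3\rho D^{-2}+n^4\rho^2D^{-3}\big)=O(n^2D^{-1/2})=o(n^2).\qquad∎$$
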